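# One Two-State Environment Determines the Expressivity Order of Seventeen Objective-Specification Formalisms

Claude

*Autonomous unpublished manuscript*

## Abstract

An objective in reinforcement learning can be written as a Markov reward, a temporal logic formula, a reward machine, or in many other ways. Subramani et al. (2024) determined, for every pair among 17 such formalisms, whether one can express all the policy orderings of the other. Their negative results rest on thirteen constructions in ten environments. We give a short proof of the whole classification that uses one deterministic environment with two states and two actions. Its policies form a square, on which six of the formalisms each obey an elementary rule about ties. Six explicit functions that break these rules, together with two familiar examples, give every separation. The proof also shows that the entire hierarchy already appears in the smallest environment where it could.

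## 1 Introduction

A language for objectives in reinforcement learning (RL) limits the preferences that can be stated in it. Such limits are known for discounted Markov rewards (Abel et al., 2021; Skalse & Abate, 2023). Subramani et al. (2024) extended the question to 17 formalisms and settled all 289 ordered comparisons. Their main theorem is the Hasse diagram in Figure 1.

Most of their proof goes into showing that the diagram has no missing edges. They select a few formalisms at a time, build an environment for them, and exclude every competing specification by a calculation in that environment. Outer nonlinear rewards alone need four such exclusions.

In this paper we fix one environment and analyse each formalism once. This yields six rules, each proved in a few lines, after which the separations amount to evaluating explicit functions. The definitions and the generality are those of the original theorem, and none of that paper's results is assumed. Beyond elementary analysis and probability, we use only the strong law for finite Markov chains, and only for one inclusion.

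Section 2 gives the definitions, Section 3 states the results and deduces the theorem, and Section 4 says which ideas come from earlier work. The supporting proofs are in Appendix B.

## 2 Preliminaries

### 2.1 Basic definitions

**Definition 2.1 (Environments and policies).** An environment $E=(\mathcal S,\mathcal A,\mathcal T,\mathcal I)$ consists of finite sets of states and actions, a transition function $\mathcal T:\mathcal S\times\mathcal A\to\Delta\mathcal S$, and an initial distribution $\mathcal I$. A policy is a map $\pi:\mathcal S\to\Delta\mathcal A$. It generates a random trajectory $\xi=(s_0,a_0,s_1,\dots)$ with transitions $e_t=(s_t,a_t,s_{t+1})$.

**Definition 2.2 (Expressivity).** A formalism $X$ assigns to each environment a set $Ord_X(E)$ of total preorders on its policies. We write $X\succeq Y$ if $Ord_X(E)\supseteq Ord_Y(E)$ for all $E$.

Two policies are *tied* if each is weakly preferred to the other. An *indifference class* is an equivalence class of tied policies.

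### 2.2 Formalism definitions

In Table 1, $R$ is any real function of transitions, $\gamma\in[0,1)$, and $G=\sum_{t\ge0}\gamma^tR(e_t)$. We write $\vec G$ when $R$ takes values in $\mathbb R^k$, for any finite $k$. The real-valued functions $f$ and $F$ and the real number $\alpha$ are arbitrary, provided that the value of every policy is a well-defined real number.

| Formalism | Policies are ranked by |
|---|---|
| Markov Rewards (MR) | $\mathbb E[G]$ |
| Limit Average Reward (LAR) | $\lim_N\frac1N\mathbb E\sum_{t<N}R(e_t)$ |
| Linear Temporal Logic (LTL) | $\mathbb P(\xi\text{ satisfies }\varphi)$ |
| Reward Machines (RM) | $\mathbb E\sum_t\gamma^t\delta_R(u_t,u_{t+1})(e_t)$ |
| Inner Nonlinear Markov Rewards (INMR) | $\mathbb E[f(G)]$ |
| Inner Multi-Objective RL (IMORL) | $\mathbb E[f(\vec G)]$ |
| Functions from Trajectories to Reals (FTR) | $\mathbb E[f(\xi)]$ |
| Regularised RL (RRL) | $\mathbb E\sum_t\gamma^t\big(R(e_t)-\alpha F(\pi(s_t))\big)$ |
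| Outer Nonlinear Markov Rewards (ONMR) | $f(\mathbb E[G])$ |
| Outer Multi-Objective RL (OMORL) | $f(\mathbb E[\vec G])$ |
| Functions from Occupancy Measures to Reals (FOMR) | $f(m_\gamma(\pi))$ |
| Functions from Trajectory Lotteries to Reals (FTLR) | $f(L_\pi)$ |
| Functions from Policies to Reals (FPR) | $f(\pi)$ |
| Occupancy Measure Orderings (OMO) | any total preorder on the vectors $m_\gamma(\pi)$ |
| Trajectory Lottery Orderings (TLO) | any total preorder on the lotteries $L_\pi$ |
| Generalised Outer Multi-Objective RL (GOMORL) | any total preorder on $\mathbb R^k$, applied to $\mathbb E[\vec G]$ |
| Policy Orderings (PO) | any total preorder on policies |

*Table 1: The formalisms of Subramani et al. (2024). In the first thirteen rows, the quantity shown is denoted $J(\pi)$, and larger is better.*

#### 2.2.1 Additional machinery

An *LTL formula* $\varphi$ has transitions as its atoms. It combines them using Boolean connectives and the operators next ($\bigcirc$), always ($\square$), eventually, and until.

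A *reward machine* has a finite state set, a start state $u_0$, and an update rule $u_{t+1}=\delta_U(u_t,e_t)$. It assigns a reward function $\delta_R(u,u')$ to each pair of machine states.

The *occupancy measure* of $\pi$ is the vector $m_\gamma(\pi)[e]=\sum_t\gamma^t\,\mathbb P(e_t=e)$. The *trajectory lottery* $L_\pi$ records the probabilities of all finite prefixes of $\xi$, or equivalently the law of $\xi$.

## 3 Results

```
                     PO
                  ┌──┴──┐
                 FPR   TLO
                  └──┬──┘
                    FTLR
         ┌───────────┼───────┐
        FTR          │       │
   ┌─────┼─────┐     │       │
  LAR   LTL    RM   RRL     ONMR
               └─────┼───────┘
                     MR
```

*Figure 1: The node FTR also contains INMR and IMORL, the node FTLR contains FOMR and OMORL, and the node TLO contains OMO and GOMORL. We say that $X$ is **above** $Y$ if they share a node or a descending path leads from $X$ to $Y$.*

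Let $E_*$ be the environment with $\mathcal S=\mathcal A=\{0,1\}$ that starts in state $0$, and in which action $a$ always leads to state $a$.

**Theorem 3.1.** *For any two of the 17 formalisms, the following are equivalent:*

1. *$X$ is above $Y$ in Figure 1;*
2. *$X\succeq Y$;*
3. *$Ord_X(E_*)\supseteq Ord_Y(E_*)$.*

The equivalence of 1 and 2 is the theorem of Subramani et al. Since 2 implies 3 by definition, two implications remain.

### 3.1 Positive Results

**Proposition 3.2.** *If $X$ is above $Y$, then $X\succeq Y$.* Proof: Appendices B.1 and B.2.

Most edges can be read off Table 1. The equivalences within nodes hold because a discounted return can store a trajectory in its digits, and an occupancy measure reveals the policy at every state it visits.

### 3.2 Negative Results

A policy in $E_*$ is a point $(p,q)\in[0,1]^2$, where $p=\pi(1\mid0)$ and $q=\pi(0\mid1)$ are the probabilities of changing state. We name three subsets of the boundary of this square:

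$$B=\{(p,0):0<p\le1\},\qquad \Gamma_0=\{p=1\}\cup\{q=0\},\qquad \Gamma_1=\{p=1\}\cup\{q=1\}.$$

**Lemma 3.3.** *Every ordering on $E_*$ expressible in the named formalism obeys the corresponding rule.*

- **(a) LAR.** *All points of $B$ are tied.*
- **(b) LTL.** *Two of the points $(0,0)$, $(1,0)$, $(1,1)$ are tied.*
- **(c) RM.** *Every indifference class is closed.*
- **(d) FTR.** *Every indifference class intersects $B$ in a relatively closed set.*
- **(e) ONMR.** *Every indifference class meets both $\Gamma_0$ and $\Gamma_1$.*
- **(f) RRL.** *If $p,p'>0$ and three of the four points of $\{p,p'\}\times\{q,q'\}$ are tied, then all four are.*

Proof: Appendix B.3.1.

**Proposition 3.4.** *Each ordering in Table 2 is expressible in its formalism $Y$, and only in formalisms above $Y$.* Proof: Appendix B.3.2.

| $Y$ | Ordering on $E_*$ given by | Maximal nodes not above $Y$ |
|---|---|---|
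| MR | $D=p/(1+p+q)$ | LAR, LTL |
| LAR | $w_{LAR}=q(3-4p)/(p+q)$, with value $3$ at $(0,0)$ | LTL, RM, ONMR, RRL |
| LTL | $w_{LTL}=p(1-p)\,\mathbf 1[q=0]$ | LAR, RM, ONMR, RRL |
| RM | $w_{RM}=p(3-4p)(3-4q)$ | LAR, LTL, ONMR, RRL |
| ONMR | $w_{ONMR}=\mathbf 1[D=\frac37]$ | FTR, RRL |
| RRL | $w_{RRL}=(1-D)\,\mathbf 1[p=\frac12]+D\,\mathbf 1[q=\frac12]$ | FTR, ONMR |
| FPR | $q$ | TLO |
| TLO | lexicographic order on $(p,pq)$ | FPR |

*Table 2: The eight separating orderings. The last column is read from Figure 1.*

In particular, each of LAR, LTL, RM, ONMR and RRL has a single ordering that none of the other four can express.

**Proof of Theorem 3.1.** Proposition 3.2 gives $1\Rightarrow2$, and lets us treat the formalisms within a node as one. Proposition 3.4 gives $3\Rightarrow1$ when $Y$ is one of the eight nodes in Table 2. The other three nodes are least upper bounds in the diagram:

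$$\mathrm{FTR}=\mathrm{LAR}\vee\mathrm{LTL},\qquad \mathrm{FTLR}=\mathrm{RRL}\vee\mathrm{ONMR},\qquad \mathrm{PO}=\mathrm{FPR}\vee\mathrm{TLO}.$$

Suppose 3 holds for such a node $Y=Y_1\vee Y_2$. By Proposition 3.2 it also holds for $Y_1$ and $Y_2$. So $X$ is above both, and hence above $Y$. ∎

## 4 Discussion and Related Work

The closest work is Subramani et al. (2024), which contains the only other proof of the diagram that we know of. Our positive half condenses theirs: the injective return, the indicator rewards and the comparison of occupancy measures with lotteries all come from that paper. Recovering a policy from its occupancy measure is classical (Puterman, 1994, Section 6.9).

The simplification lies in the negative half, although several of its ingredients are also theirs. They use the observations behind rules (a), (b) and (c), and they separate FPR and TLO by an unvisited state and a lexicographic order. The argument that such an order has no utility function goes back to Debreu (1954). What we add is the common environment, rules (d), (e) and (f), and the six functions. Rule (d) replaces their two mixture arguments against FTR, rule (e) their four arguments against ONMR, and rule (f) their two against RRL. Checking only the nodes that are not joins of lower nodes is a standard device in order theory.

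Rule (f) descends from the XOR example of Abel et al. (2021), which Subramani et al. apply to RRL at deterministic policies. Extending it to stochastic policies lets it work in $E_*$. Rule (e) builds on their observation that an intermediate expected return is also attained by a mixed policy. The monotonicity in its proof is a small case of the line theorem of Dadashi et al. (2019); see also Müller & Montúfar (2022). We derive it directly.

Related separations are known for translations that preserve optimal policies. Alur et al. (2022) rule out translating reachability into discounted reward machines without knowing the transition probabilities. Le et al. (2024) separate temporal objectives from Markovian average rewards in a two-state environment that is $E_*$ with one loop removed.

### 4.1 Limitations and Future Work

Like the original theorem, ours concerns stationary policies and unrestricted functions $f$ and $F$. The ONMR and RRL examples in Table 2 use this freedom, since they are discontinuous. We do not determine the hierarchy for history-dependent policies or for restricted classes of functions. It would be interesting to know whether one small environment suffices there too.

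## 5 Conclusion

All 289 comparisons follow from a few general inclusions and eight orderings of a square. Whenever one of the 17 formalisms fails to express another, the failure already occurs in $E_*$.

## Reproducibility Statement

Appendix B completes the proof. Every calculation can be checked by hand.

## A Appendix: Further Discussion

### A.1 Minimality of the environment

No environment with fewer states or fewer actions can replace $E_*$ in Theorem 3.1. With one action there is only one policy. With one state, $J_{LAR}=(1-\gamma)J_{MR}$ for every reward function, so MR and LAR express the same orderings.

### A.2 Orderings shared by two formalisms

Section 3.2 of Subramani et al. states three separations with one ordering common to two formalisms. The diagram does not record this refinement, but it follows from the same reasoning.

- In $E_*$, the function $p$ is the probability that the first action is $1$. It is an LTL value and, with $\gamma=0$, an MR value. It breaks rule (a), which excludes LAR.
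- If state $1$ is made absorbing, $\mathbf 1[p=0]$ is both the long-run frequency of state $0$ and the probability of never leaving it. It is therefore an LAR and an LTL value. Its zero set is not closed, so the proof of (c) excludes RM.
- With one state and three actions rewarded $0,1,2$, MR and LAR give the same ordering. No two deterministic policies are tied, so the proof of (b) excludes LTL.

## B Appendix: Theorems and Proofs

### B.1 Immediate Results of Expressivity ($X\succeq Y$)

The following inclusions come directly from Table 1.

- RM, RRL, ONMR $\succeq$ MR. Take a one-state machine, $\alpha=0$, and $f=\mathrm{id}$, respectively.
- IMORL $\succeq$ INMR and OMORL $\succeq$ ONMR. Take $k=1$.
- FTR $\succeq$ LTL, RM, IMORL. Each of these values is the expectation of a function of $\xi$.
- FTLR $\succeq$ FTR. Such an expectation depends only on $L_\pi$.
- FPR, TLO $\succeq$ FTLR. A real function of $L_\pi$ is a real function of $\pi$, and it also orders the lotteries.
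- PO $\succeq X$ for every $X$.

### B.2 Remaining Results of Expressivity ($X\succeq Y$)

**Lemma B.1.** INMR $\succeq$ FTR.

*Proof.* Give the $n$ transitions the distinct rewards $0,\dots,n-1$, and set $\gamma=1/(n+1)$. Suppose two trajectories first differ at transition $t$. That term changes $G$ by at least $\gamma^t$ in absolute value. All later terms together change it by at most

$$(n-1)\frac{\gamma^{t+1}}{1-\gamma}=\frac{n-1}{n}\,\gamma^t.$$

So $G$ is injective, and every function of $\xi$ is a function of $G$. ∎

**Lemma B.2.** FTR $\succeq$ LAR.

*Proof.* The strong law says that the time averages of any real function along a finite irreducible Markov chain converge almost surely (Norris, 1997, Theorem 1.10.2). The same holds for every finite chain, because it almost surely enters a closed communicating class.

Under any policy, $(e_t)$ is a finite Markov chain. Hence

$$f(\xi)=\limsup_N\frac1N\sum_{t<N}R(e_t)$$

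is almost surely a limit, and bounded convergence gives $\mathbb E[f(\xi)]=J_{LAR}(\pi)$. ∎

**Lemma B.3.** *FTLR, FOMR and OMORL are equally expressive, as are TLO, OMO and GOMORL. Moreover,* FTLR $\succeq$ RRL.

*Proof.* Let $V_\pi$ be the set of states that $\pi$ visits with positive probability. The lottery $L_\pi$ determines $m_\gamma(\pi)$ for every $\gamma$.

Conversely, let $m=m_{1/2}(\pi)$. A state $s$ lies in $V_\pi$ exactly when $\sum_{b,s'}m[s,b,s']>0$, and in that case

$$\pi(a\mid s)=\frac{\sum_{s'}m[s,a,s']}{\sum_{b,s'}m[s,b,s']}.$$

Thus $m$ determines $V_\pi$ and the restriction of $\pi$ to it. These determine all prefix probabilities by induction on length, since a prefix of positive probability ends in $V_\pi$. So $m$ determines $L_\pi$.

Next, $\mathbb E[\vec G]=\sum_e m_\gamma(\pi)[e]\,R(e)$. This equals $m_\gamma(\pi)$ when the coordinates of $R$ are the indicators of the transitions.

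Consequently $m_\gamma(\pi)$ and $\mathbb E[\vec G]$ are always functions of $L_\pi$, and for suitable parameters they are injective functions of it. Real functions of these three objects therefore give the same policy orderings, and so do total preorders. To extend a function or a preorder to all of $\mathbb R^k$, give the unattained vectors the value $0$, or put them in one new bottom class.

Finally, an RRL value depends only on $L_\pi$ and the restriction of $\pi$ to $V_\pi$. We have just seen that $L_\pi$ determines that restriction. ∎

Together with Appendix B.1, these lemmas give every edge of Figure 1 and every equivalence within a node. This proves Proposition 3.2.

### B.3 Results of Non-Expressivity ($X\not\succeq Y$)

We work in $E_*$ and write trajectories as their sequences of states. Let $x_t=\mathbb P(s_t=1)$. Then

$$x_0=0,\qquad x_{t+1}-x_t=p-(p+q)x_t.\tag{1}$$

Put $d=(1-\gamma)\sum_t\gamma^tx_t$. Multiplying (1) by $(1-\gamma)\gamma^{t+1}$ and summing gives $(1-\gamma)d=\gamma p-\gamma(p+q)d$. Every RRL value therefore has the form

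$$J(p,q)=(1-d)\,r_0(p)+d\,r_1(q)=\frac{(1-\gamma+\gamma q)\,r_0(p)+\gamma p\,r_1(q)}{1-\gamma+\gamma p+\gamma q}.\tag{2}$$

Here $r_s$ is the expected one-step payoff in state $s$, including the regulariser, divided by $1-\gamma$. For MR, the functions $r_0$ and $r_1$ are affine.

#### B.3.1 Proof of Lemma 3.3

**(a)** On $B$, the trajectory almost surely reaches state $1$ and stays there. The average reward is the reward of the loop at $1$, whatever the value of $p$.

**(b)** Each of these three policies generates a single trajectory, so its value is $0$ or $1$.

**(c)** The expected reward at time $t$ is a polynomial in $(p,q)$, bounded on the square independently of $t$. The discounted series converges uniformly, so $J$ is continuous.

**(d)** At $(p,0)\in B$, the trajectory is $0^{n+1}111\cdots$ with probability $p(1-p)^n$, for $n\ge0$. If $f_n$ is the value of $f$ on this trajectory, then

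$$J(p,0)=p\sum_{n\ge0}f_n(1-p)^n.$$

This converges for every $p\in(0,1]$, so $\sum_n f_nz^n$ has radius of convergence at least $1$. Hence $J$ is continuous on $B$.

**(e)** Write $J=f\circ g$, where $g$ is an MR value. By (2), $g$ is continuous, and in each variable separately it is a ratio of affine functions with positive denominator. It is therefore monotone along every horizontal or vertical segment, and attains its maximum and minimum at corners of the square.

Since $g(0,0)=g(0,1)$, every corner value occurs on each $\Gamma_i$. Since $\Gamma_i$ is connected, every value of $g$ occurs there, and so does every value of $J$.

**(f)** For $p>0$ and any constant $c$, rearranging (2) gives

$$J(p,q)=c\iff\frac{r_0(p)-c}{p}=\frac{\gamma\,(c-r_1(q))}{1-\gamma+\gamma q}.$$

This is an equation of the form $u(p)=v(q)$. If it holds at three corners of a rectangle, then $u(p)=u(p')=v(q)=v(q')$, so it holds at the fourth. ∎

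#### B.3.2 Proof of Proposition 3.4

By Proposition 3.2, it suffices to express each ordering in $Y$ and to exclude the nodes in the last column of Table 2.

**Expressing the first six orderings.** Let $[ij]$ denote the transition from state $i$ to state $j$.

- **MR.** Take $\gamma=\frac12$, with reward $\frac12$ in state $1$ and $0$ in state $0$. Then $r_0=0$ and $r_1=1$, so (2) gives $J=d=D$.
- **ONMR.** Apply the indicator of $\{\frac37\}$ to $D$.
- **RRL.** Take $\gamma=\frac12$, $R=0$ and $\alpha=-\frac12$, and let $F$ be the indicator of the uniform distribution. Then (2) gives $w_{RRL}$.
- **LAR.** Reward $[00]$ by $3$, $[01]$ by $-1$, and everything else by $0$. The expected reward at time $t$ is $(1-x_t)(3-4p)$. If $p+q>0$, averaging the telescoping identity (1) shows that the time average of $x_t$ tends to $p/(p+q)$. At the origin, $x_t=0$ for all $t$. This gives $w_{LAR}$.
- **LTL.** The formula $[00]\wedge\bigcirc[01]\wedge\bigcirc\bigcirc\square[11]$ holds with probability $w_{LTL}$.
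- **RM.** Let $h$ be any function of the first three transitions. A machine can store these transitions, pay $4h$ on the third, and pay nothing otherwise. With $\gamma=\frac12$, its value is $\mathbb E[h]$. The prefixes $01$, $001$, $010$, $0010$ have probabilities $p$, $p(1-p)$, $pq$, $p(1-p)q$. The function $w_{RM}=\big(4p(1-p)-p\big)(3-4q)$ is a linear combination of these, so it has the form $\mathbb E[h]$.

**Excluding the other formalisms.** We apply the rules of Lemma 3.3 in turn.

**(a) Not LAR.** On $B$, the functions $D$, $w_{LTL}$ and $w_{RM}$ equal $p/(1+p)$, $p(1-p)$ and $3p(3-4p)$. None is constant.

**(b) Not LTL.** Each of the following functions takes three distinct values.

| | $(0,0)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|
| $D$ | $0$ | $1/2$ | $1/3$ |
| $w_{LAR}$ | $3$ | $0$ | $-1/2$ |
| $w_{RM}$ | $0$ | $-3$ | $1$ |

**(c) Not RM.** The function $w_{LAR}$ vanishes on $B$ but not at $(0,0)$. The function $w_{LTL}$ vanishes for $q>0$ but not at $(\frac12,0)$. Neither zero set is closed.

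**(d) Not FTR.** Each of $w_{ONMR}$ and $w_{RRL}$ vanishes on $B$ except at exactly one point, namely $p=\frac34$ and $p=\frac12$ respectively.

**(e) Not ONMR.** Each of the following functions takes a value that it misses on $\Gamma_0$ or $\Gamma_1$.

- $w_{LAR}(\frac12,\frac12)=\frac12$, while its values on $\Gamma_0$ are $3$, $0$ and $-q/(1+q)$.
- $w_{LTL}(\frac12,0)=\frac14$, while it vanishes on $\Gamma_1$.
- $w_{RM}(\frac12,0)=\frac32$, while its values on $\Gamma_1$ are $4q-3\le1$ and $p(4p-3)\le1$.
- $w_{RRL}(\frac12,\frac12)=1$, while its values on $\Gamma_1$ are $0$, $\frac25$ and $\frac45$.

**(f) Not RRL.** Each of the following functions vanishes at exactly three corners of $\{\frac34,1\}\times\{0,\frac34\}$.

| | $(\frac34,0)$ | $(1,0)$ | $(\frac34,\frac34)$ | $(1,\frac34)$ |
|---|---|---|---|---|
| $w_{LAR}$ | $0$ | $0$ | $0$ | $-3/7$ |
| $w_{LTL}$ | $3/16$ | $0$ | $0$ | $0$ |
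| $w_{RM}$ | $0$ | $-3$ | $0$ | $0$ |
| $w_{ONMR}$ | $1$ | $0$ | $0$ | $0$ |

This accounts for every entry in the first six rows of Table 2.

**The last two orderings.** The function $q$ is an FPR value. It separates $(0,0)$ from $(0,1)$, which both generate $000\cdots$ and so are tied in every TLO ordering.

The numbers $p$ and $pq$ are the probabilities of the prefixes $01$ and $010$, so the lexicographic order on $(p,pq)$ is a TLO ordering. If a real function $J$ represented it, the open intervals

$$\big(J(p,0),\,J(p,1)\big),\qquad 0<p\le1,$$

would be nonempty and pairwise disjoint. There are uncountably many of them and each contains a rational, which is impossible. So FPR cannot express this ordering. ∎
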